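\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[top=2.9cm, bottom=2.9cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\intercal}
\newcommand{\Loss}{\mathcal L}

\title{On the Global Convergence of Deep Nets in the Feature Learning Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Most convergence guarantees for wide deep neural networks (DNNs) rest on the Neural Tangent Kernel, and hence on hidden features that barely move. When features are learned, global convergence is classical for two layers, while results for deeper nonlinear nets assume that the dynamics converge or freeze the lower layers. We remove both restrictions for noisy gradient flow with weight decay. Consider a fully connected net of any depth with a smooth leaky ReLU activation, with all layers trained in the maximal update parametrization. We prove that it fits any pairwise non-parallel inputs to any accuracy, in a time independent of the width. The noise may be arbitrarily small, and the initial layers may have any stable ranks. For linearly independent inputs the time and the width are polynomial at fixed depth. Stable ranks determine the threshold of trainability. If the noise maintains $\|W_l\|_2^2\srank(W_l)/N\approx\sigma^2$ in a net of width $N$ and depth $L$, then training succeeds for weight decay below order $\sigma^{L-2}$, and above this order it can be trapped for a time exponential in $N$.
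\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\textbf{Training Deep Nets beyond the Kernel Regime}

Georgiev, Franken, Mukherjee and Arvanitidis \cite{GFMA} introduced random DNNs whose layers have prescribed stable ranks and spectral norms, and asked how expressive such nets are and how they train. Much is now known about the capacity and expressivity of spectrally constrained nets \cite{HJTW, Goujon, MFS}. For training, \cite{GFMA} uses the Neural Tangent Kernel \cite{JGH}, which describes a net that stays close to its linearization. This cannot capture the formation of new features, or of new leading singular directions in a layer. Both occur at large width in the maximal update parametrization ($\mu$P) of Yang and Hu \cite{YH}, where the basic question is the following.

\textbf{Question 1:} \textit{If all layers of a wide, deep, nonlinear net learn features, does gradient-based training reach a globally minimal training loss, in a time that does not grow with the width?}

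With two layers, the loss is a convex function of the distribution of neurons. Using this, Mei, Montanari and Nguyen \cite{MMN} answered the question for training with small noise and weight decay. Rates were obtained in \cite{Chizat22, NWS}, and the noiseless flow was studied in \cite{CB}. The convexity is lost with a second hidden layer. The results for deep nets that we know of are of three kinds. In \cite{NP, FLYZ, CYZG} the limit is shown to be optimal under the hypothesis that the infinite-width dynamics converge in a suitable sense. In \cite{CVB} the lower layers are frozen. In \cite{CCFF} the net is linear. Ergodicity of the noisy dynamics does not settle the matter either: the temperature is of order $1/N$ at width $N$, so crossing a barrier can take time $e^{cN}$.

\textbf{Question 2:} \textit{What role do the layers' stable ranks play in this regime?}

In \cite{GFMA} a layer acts on squared lengths at initialization through the factor $\|W_l\|_2^2\srank(W_l)/N$. That computation uses the independence of weights and features, which feature learning destroys.

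\textbf{In this work} we answer both questions for noisy gradient flow with weight decay and smooth leaky ReLU activations. Regarding Question 1:
\begin{itemize}
\item We prove global convergence at every depth, with all layers trained and with no hypothesis on the trajectory (Theorem \ref{thm:main}). The data are fitted at all times outside a set whose length is independent of the width. To our knowledge, this is the first such result for deep nonlinear nets with arbitrarily strong feature learning.
\item For linearly independent inputs, the time and the width are polynomial in all parameters other than the depth.
\end{itemize}

Regarding Question 2:
\begin{itemize}
\item Layers with bounded spectral norms and stable ranks $o(N)$ stall plain gradient flow (Proposition \ref{prop:stall}). Any positive amount of noise restores stable ranks of order $N$.
\item The factor of \cite{GFMA} survives training as a lower bound on the backpropagated signals (Proposition \ref{prop:typical}). Its product over the layers gives the threshold of trainability, up to constants (Section \ref{sec:threshold}).
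\end{itemize}

\textbf{Related ideas and some open questions}

We do not prove that the dynamics mix, and we do not construct an infinite-width limit. We use only that the relative Fisher information is small at most times. This notion of stationarity was developed for sampling in \cite{BCESZ}, and used to analyze slowly mixing Markov chains in \cite{LMRRW}. From it we derive a closed equation for the first-layer neurons. Equations of this type appear in statistical physics treatments of the equilibrium state \cite{SNR, LBP}. Our contribution is to establish the equation along the actual dynamics, and to show that it forces a small loss. Activations with slope bounded below were used for convergence proofs near initialization in \cite{NM}.

Our results concern the training loss, in continuous time. They do not cover ReLU or $\tanh$, for which a data point can lose its gradient. We also leave open whether the noise can be dropped for a Gaussian initialization, and whether polynomial time suffices for general inputs.

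\section{Background}
\label{sec:background}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The \textbf{stable rank} of a matrix is $\srank(A)=\|A\|_F^2/\|A\|_2^2$. Tuples of matrices carry the Frobenius inner product.

A net of depth $L\ge3$ and width $N$ has weights $W=(W_1,\dots,W_L)$, where $W_1\in\RR^{N\times d}$, $W_L\in\RR^{1\times N}$, and the other layers are $N\times N$. Its feed-forward map is
\begin{equation}\label{eq:net}
h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=N^{-1/2}\varphi(\sqrt N z^l),\qquad f(x)=z^L .
\end{equation}
This is $\mu$P, in units where the spectral norms and the learning rate are of order one. The usual pre-activations are $\sqrt N z^l$.

The \textbf{activation} is a smooth leaky ReLU. By this we mean that $\varphi$ is smooth and that, for some $\alpha\in(0,1)$ and $\beta\ge1$,
\[
\varphi(0)=0,\qquad \alpha\le\varphi'\le1,\qquad |\varphi''|,\ |\varphi'''|,\ |\varphi-\varphi_\infty|\le\beta,\qquad\text{where } \varphi_\infty(t)=\max(t,\alpha t).
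\]
An example is $\varphi(t)=\alpha t+(1-\alpha)\log\frac{1+e^t}{2}$.

The \textbf{training loss} is $\Loss(W)=\sum_{i=1}^n\ell_i(f(x_i))$, where $0<|x_i|\le1$ and each $\ell_i\ge0$ is smooth with $\ell_i(0)\le1$ and $|\ell_i''|\le1$. These conditions give $|\ell_i'(z)|\le\sqrt2+|z|$ and $\ell_i(z)\le2+z^2$. We will bound the \textbf{errors}
\[
e_i=\ell_i'(f(x_i)).
\]
For the square loss with labels in $[-1,1]$ the $i$-th loss term is $e_i^2/2$, and for the logistic loss it is $-\log(1-|e_i|)$. In both cases, small errors mean that $\Loss$ is close to its infimum $0$.

A subscript $i$ denotes evaluation at $x_i$. With $D_i^l=\diag\varphi'(\sqrt Nz_i^l)$, backpropagation reads
\[
\delta_i^L=1,\qquad p_i^l=W_{l+1}^\T\delta_i^{l+1},\qquad \delta_i^l=D_i^lp_i^l,\qquad \nabla_{W_l}\Loss=\sum_i e_i\,\delta_i^l(h_i^{l-1})^\T .
\]

We consider two conditions on the \textbf{inputs}, each with a parameter $\kappa\in(0,1]$.
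\begin{itemize}
\item[(A)] \emph{No two inputs are parallel.} The functions $\xi\mapsto\varphi_\infty(\xi\cdot x_i)$ then have kinks on distinct hyperplanes, so they are linearly independent. Hence there are unit vectors $\xi_1,\dots,\xi_n$ for which the matrix $a_{ki}=\varphi_\infty(\xi_k\cdot x_i)$ is invertible. We let $\kappa$ be a lower bound for its singular values.
\item[(B)] \emph{The inputs are linearly independent.} We let $\kappa^2$ be a lower bound for the eigenvalues of their Gram matrix.
\end{itemize}
Any distinct inputs satisfy (A) after appending a constant coordinate and rescaling. Except in Section \ref{sec:proof-stall}, $C$ denotes constants that depend only on $\varphi$ and $L$, and that may change from line to line.

\section{Training from a given stable rank and spectral norm}
\label{sec:model}

The model of \cite{GFMA} draws independent layers $A_l=U_l\Sigma_lV_l^\T$, where $U_l,V_l$ are independent Haar orthogonal matrices and $\Sigma_l$ has a given spectral norm and stable rank. We first observe that low stable ranks obstruct plain gradient flow in the scaling \eqref{eq:net}.

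\begin{prop}[Supplementary, Section \ref{sec:proof-stall}]\label{prop:stall}
Fix the data, $L\ge4$, $M$ and $T$. Let $A$ be drawn as above, with $\|A_l\|_2\le M$ and $\srank(A_l)\le r_N=o(N)$. Under the flow $\dot W=-\nabla\Loss$ with $W(0)=A$, we have $\sup_{t\le T}\max_i|f(x_i)|\to0$ in probability as $N\to\infty$.
\end{prop}

We therefore add noise and weight decay, as in the two-layer theory \cite{MMN}. Given a weight decay $\lambda>0$ and a noise scale $\sigma>0$, all layers evolve by
\begin{equation}\label{eq:sde}
dW=-\big(\nabla\Loss(W)+\lambda W\big)\,dt+\sqrt{2\tau}\,d\mathsf B_t,\qquad \tau=\frac{\lambda\sigma^2}{N},\qquad W(0)=A+G .
\end{equation}
Here $\mathsf B_t$ is a standard Brownian motion, and $G$ is independent of it with i.i.d.\ $\mathcal N(0,\sigma^2/N)$ entries. The tuple $A$ is any fixed initialization with $\|A_l\|_2\le M$. It may be a sample from the model of \cite{GFMA}, and $A=0$ gives the usual Gaussian initialization. For $N\ge d$ we have the standard bounds
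\begin{equation}\label{eq:gauss}
\Exp\|G_l\|_2\le2\sigma,\qquad \Exp\|G_l\|_2^2\le9\sigma^2,\qquad \Prob\big[\|G_l\|_2>3\sigma\big]\le e^{-N/2}.
\end{equation}
The weight decay keeps the accumulated noise at the size of $G$ for all time.

\section{Training analysis - global convergence at large width}
\label{sec:main}

Our main result is the following.

\begin{thm}[Global convergence, Supplementary, Section \ref{sec:proof-main}]\label{thm:main}
Let $\lambda,\sigma,\epsilon\in(0,1]$ and $M\ge1$, and set
\[
Q=\frac{2ndM}{\kappa\lambda\sigma\epsilon}.
\]
In each of the two cases below, for every width $N\ge T$ and every $A$ with $\max_l\|A_l\|_2\le M$, there is a deterministic set of times $\mathcal E\subset[0,\infty)$ of Lebesgue measure at most $T$ with the following property. At each time $t\notin\mathcal E$, the solution of \eqref{eq:sde} satisfies the stated bound with probability at least $1-\epsilon$.
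\begin{enumerate}
\item Under \textup{(A)}: $\quad T=\exp(Q^C)\quad$ and $\quad\displaystyle\max_i|e_i|\le\frac{Cn^{3/2}}{\kappa^2}\cdot\frac{\lambda}{\sigma^{L-2}}$.
\item Under \textup{(B)}: $\quad T=Q^C\quad$ and $\quad\displaystyle\max_i|e_i|\le\frac{CnM^L}{\kappa\sqrt\epsilon}\cdot\frac{\sqrt\lambda}{\sigma^{L-1}}$.
\end{enumerate}
\end{thm}

Thus, however small $\sigma$ is, any accuracy is reached by taking $\lambda$ small. One need not know $\mathcal E$: stopping at a uniformly random time in $[0,T/\epsilon]$ succeeds with probability at least $1-2\epsilon$. The general rates for two layers \cite{Chizat22, NWS} are also exponential in the inverse noise level, as in case (1).

We now describe the main steps. Let $\rho_t$ be the density of $W(t)$, and put
\[
m_t=e^{-\lambda t}A,\qquad v_t=\nabla\Loss+\lambda(W-m_t)+\tau\nabla\log\rho_t .
\]
The field $v_t$ measures how far the forces are from balance. The first step bounds its total size, independently of the width and of the stable ranks of $A$.

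\begin{prop}[Dissipation, Supplementary, Section \ref{sec:proof-diss}]\label{prop:diss}
Let $\lambda,\sigma\le1\le M$, $N\ge d$ and $\bar F=3n(4M)^{2L}$. Then $\int_0^\infty\Exp\|v_t\|_F^2\,dt\le2\bar F$. Moreover, for each $t$ there is a coupling
\begin{equation}\label{eq:coupling}
W(t)=m_t+G'+\Delta,\qquad G'\text{ distributed as }G,\qquad \Exp\|\Delta\|_F^2\le2\bar F/\lambda .
\end{equation}
\end{prop}

The second step describes the net at times when $v_t$ is small. Let $w_1,\dots,w_N\in\RR^d$ be the rows of $\sqrt N\,W_1$, and write $\mu(\psi)=\frac1N\sum_j\psi(w_j)$. Let $\phi(w)\in\RR^n$ have coordinates $\phi_i(w)=\varphi(w\cdot x_i)$. Let $H_i$ be the Hessian of $f(x_i)$ with respect to $z_i^2$. We define
\begin{equation}\label{eq:B}
c_i=\frac{e_i\delta_i^2}{\lambda},\qquad \omega_i=\frac{\tr H_i}{N},\qquad b_i=\frac{\sigma^2e_i\omega_i}{\lambda},\qquad B_{ik}=\langle c_i,c_k\rangle-b_i\mathbf 1_{i=k}.
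\end{equation}
Here and below, superscripts on $z,h,p,\delta,D$ are layer indices. For any symmetric $n\times n$ matrix $B$, set
\[
V_B(w)=\tfrac12\phi(w)^\T B\phi(w)-\tfrac12|w|^2 .
\]
A \emph{test pair of size} $K\ge1$ consists of a vector $\xi\in\RR^d$ with $|\xi|\le1/\kappa$ and a smooth function $\psi:\RR^d\to\RR$ with $|\psi|,|\nabla\psi|,\|\nabla^2\psi\|_2\le K(1+|w|)$.

\begin{prop}[Typical states, Supplementary, Section \ref{sec:proof-typical}]\label{prop:typical}
In the setting of Theorem \ref{thm:main}, let $\mathcal P$ be a nonempty finite family of test pairs of size $K$, and let $N\ge T=(Q^CK|\mathcal P|)^4$. At each time outside a set of measure at most $T$, the following hold with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(i)] $\|W_l\|_2\le R:=4+\sqrt{8\bar F/(\lambda\epsilon)}$ for all $l$;
\item[(ii)] $|\delta_i^2|\ge(\alpha\sigma/2)^{L-2}$ for all $i$;
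\item[(iii)] $|b_i|\le C_1|c_i|$ for all $i$, where $C_1=\beta(32/\alpha)^{L-2}$;
\item[(iv)] $\big|\mu\big(\sigma^2\partial_\xi\psi+\psi\,\partial_\xi V_B\big)\big|\le\sigma^2/(8n)$ for all $(\xi,\psi)\in\mathcal P$.
\end{enumerate}
\end{prop}

Statement (ii) says that gradients do not vanish, however far the weights have moved. The reason is that the loss sees a layer only through its action on $n$ feature vectors, and the noise randomizes the rest of the layer. It is essential that (ii) and (iii) do not involve $R$, which grows as $\lambda\to0$.

Statement (iv) is a weak form of the equation $\mu\propto e^{V_B/\sigma^2}$. If an error is large compared with $\lambda\sigma^{2-L}$, then some $c_i$ is large by (ii). By (iii), the Gram part of $B$ then dominates, and $V_B$ grows quadratically in some direction. In that case $e^{V_B/\sigma^2}$ cannot be normalized. The proof of Theorem \ref{thm:main} makes this contradiction quantitative.

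\section{Effects of stable rank on trainability}
\label{sec:threshold}

\textbf{The threshold.} By \eqref{eq:coupling}, for large $t$ and $N$ each square layer satisfies
\[
\frac{\|W_l\|_2^2\,\srank(W_l)}{N}=\frac{\|W_l\|_F^2}{N}=\sigma^2+o(1)
\]
in probability. Up to a constant depending on the inputs, Theorem \ref{thm:main}(1) therefore reads
\[
\max_i|e_i|\ \lesssim\ \lambda\prod_{l=2}^{L-1}\left(\frac{\|W_l\|_2^2\,\srank(W_l)}{N}\right)^{-1/2}.
\]
So the layerwise factor that \cite{GFMA} found at initialization also controls the trained net. The resulting condition $\lambda\ll\sigma^{L-2}$ cannot be improved.

\begin{prop}[Trapping, Supplementary, Section \ref{sec:proof-stall}]\label{prop:trap}
Let $N\ge d$, $\|A_l\|_2\le\sigma\le1/6$ and $\lambda\ge3n6^{L-1}\sigma^{L-2}$. For every $T>0$, with probability at least $1-L(1+4\lambda T)e^{-N/2}$, the solution of \eqref{eq:sde} satisfies $\max_i|f(x_i)|\le(6\sigma)^L$ for all $t\le T$.
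\end{prop}

\textbf{Strength of feature learning.} Theorem \ref{thm:main} is not a perturbation of the kernel regime. Take $A=0$ and $\sigma$ small. With high probability, all spectral norms start below $3\sigma$. An output of size $1/2$ requires a layer of spectral norm at least $2^{-1/L}$. Hence the change in the weights exceeds their initial spectral norm by a factor of order $1/\sigma$, which is arbitrarily large.

\section{Conclusions}

Noisy gradient flow fits the data with deep smooth leaky ReLU nets in the feature learning regime, in a time independent of the width. Two facts replace the convexity of the two-layer problem. The noise maintains a large stable rank in every hidden layer, which keeps all backpropagated signals alive. Given these signals, a remaining error makes the first layer unstable. The same mechanism determines how much weight decay a net of given depth can tolerate.

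\section{Dissipation of the free energy}
\label{sec:proof-diss}

We use the following standard facts about gradient diffusions \cite[Chapters 3, 5 and 9]{BGL}. The potential $U=\Loss+\frac\lambda2\|W\|_F^2$ is smooth, and $e^{-U/\tau}$ is integrable. Hence \eqref{eq:sde} does not explode, and its density is smooth, positive, and solves
\[
\partial_t\rho_t=\dv(\rho_tu_t),\qquad u_t=\nabla U+\tau\nabla\log\rho_t=v_t+\lambda m_t .
\]
The free energy $\mathcal F(t)=\Exp U+\tau\int\rho_t\log\rho_t$ is finite at $t=0$, and
\begin{equation}\label{eq:edi}
\mathcal F(t)+\int_0^t\Exp\|u_s\|_F^2\,ds\le\mathcal F(0).
\end{equation}
In particular $\Exp W$ is absolutely continuous, with derivative $-\Exp u_t$. We also use Talagrand's inequality \cite{Talagrand}: any law $\rho$ can be coupled with $\gamma=\mathcal N(m,s^2I)$ at mean squared distance at most $2s^2\KL(\rho\|\gamma)$.

\begin{proof}[Proof of Proposition \ref{prop:diss}]
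The free energy contains $\lambda\|A\|_F^2/2$, which may be of order $N$. We therefore compare $\rho_t$ with the moving Gaussian $\gamma_t=\mathcal N(m_t,\frac{\sigma^2}NI)$ and put
\[
F(t)=\Exp\Loss+\tau\KL(\rho_t\|\gamma_t)=\mathcal F(t)-\lambda\langle\Exp W,m_t\rangle+\tfrac\lambda2\|m_t\|_F^2+\text{const}.
\]
This function is nonnegative and locally bounded. Talagrand's inequality gives a coupling as in \eqref{eq:coupling} with $\Exp\|\Delta\|_F^2\le2F(t)/\lambda$. From \eqref{eq:edi} and $\dot m_t=-\lambda m_t$ we get
\begin{equation}\label{eq:F}
F(t)+\int_0^t\Exp\|v_s\|_F^2\,ds\le F(0)-\lambda\int_0^t\Exp\big\langle v_s-\lambda(W-m_s),\,m_s\big\rangle\,ds .
\end{equation}

Let $\Pi_l$ be the orthogonal projection onto the span of $h_1^{l-1},\dots,h_n^{l-1}$. It depends only on $W_1,\dots,W_{l-1}$. The matrix $X=m_{s,l}(I-\Pi_l)$ is orthogonal to $\nabla_{W_l}\Loss$. So the $l$-th block of $v_s-\lambda(W-m_s)$ has inner product $\tau\langle\nabla_{W_l}\log\rho_s,X\rangle$ with $X$. For almost every $s$ this is integrable. Its mean is zero, since $X$ does not depend on $W_l$. We may therefore replace the last $m_s$ in \eqref{eq:F} by $m_s\Pi=(m_{s,l}\Pi_l)_l$.

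Let $M_1=\sqrt{nL}\,M$. Since $\rank\Pi_l\le n$, the coupling and \eqref{eq:gauss} give
\[
\|m_s\Pi\|_F\le M_1e^{-\lambda s},\qquad \Exp\|(W-m_s)\Pi\|_F\le3M_1+\sqrt{2F(s)/\lambda}.
\]
Write $F^*=\sup_{s\le t}F(s)$. The last term of \eqref{eq:F} is at most
\begin{multline*}
\int_0^t\lambda M_1e^{-\lambda s}\Big(\big(\Exp\|v_s\|_F^2\big)^{1/2}+3\lambda M_1+\sqrt{2\lambda F^*}\Big)ds\\
\le\frac12\int_0^t\Exp\|v_s\|_F^2\,ds+\frac92\lambda M_1^2+\frac{F^*}2 .
\end{multline*}
It follows that $F^*$ and $\frac12\int_0^t\Exp\|v_s\|_F^2\,ds$ are both at most $2F(0)+9\lambda M_1^2$. The initial layers are independent, so $F(0)=\Exp\Loss(A+G)\le n(2+(4M)^{2L})$. Hence $2F(0)+9\lambda M_1^2\le\bar F$.
\end{proof}

\section{Typical states along the dynamics}
\label{sec:proof-typical}

Let $R$ be as in Proposition \ref{prop:typical}, so that $R\le Q^C$, and let $\Omega=\{W:\max_l\|W_l\|_2\le R+1\}$. For a vector field $\Psi$ on weight space, define its \emph{imbalance}
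\[
S_\Psi=\langle\nabla\Loss+\lambda W,\Psi\rangle-\tau\dv\Psi .
\]
At equilibrium $S_\Psi$ has mean zero. We first show that it is small in probability whenever $v_t$ is small.

\begin{lem}\label{lem:stein}
Let $\Psi$ be a measurable vector field that vanishes outside layer $l$, has rank at most one there, and is smooth in $W_l$ when the other layers are fixed. Suppose that $\|\Psi\|_F\le P$ and $|\partial_\Psi S_\Psi|\le P\sqrt N$ on $\Omega$. Then at any time $t>0$, for $\zeta\in(0,1]$,
\[
\Prob\Big[\max_k\|W_k\|_2\le R,\ |S_\Psi|>\zeta\Big]\le\frac P{\zeta^2}\Big(\big(\Exp\|v_t\|_F^2\big)^{1/2}+Me^{-\lambda t}+\frac2{\sqrt N}\Big).
\]
\end{lem}

\begin{proof}
Let $\chi=\min\{1,(R+1-\max_k\|W_k\|_2)_+\}$, and let $\bar S$ be $S_\Psi$ clipped to $[-1,1]$. The field $\chi\bar S\Psi$ is Lipschitz and compactly supported in $W_l$. Integration by parts in $W_l$ gives
\[
\Exp[\chi\bar SS_\Psi]=\Exp\langle v_t+\lambda m_t,\ \chi\bar S\Psi\rangle+\tau\Exp\,\partial_\Psi(\chi\bar S).
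\]
The integrand on the left is nonnegative, and is at least $\zeta^2$ on the event in question. On $\Omega$ we have $|\langle m_t,\Psi\rangle|\le PMe^{-\lambda t}$, because $\Psi$ has rank at most one. Finally, $\tau\le1/N$ and $|\partial_\Psi(\chi\bar S)|\le2P\sqrt N$.
\end{proof}

\subsection{Fields that preserve the forward pass}

For $2\le l\le L-1$ and $i\le n$, let $q=(I-\Pi_{l+1})p_i^l$. In layer $l+1$, consider the field
\[
\Psi=\delta_i^{l+1}q^\T=\delta_i^{l+1}(\delta_i^{l+1})^\T W_{l+1}(I-\Pi_{l+1}).
\]
It takes values in the subspace $\{X:X\Pi_{l+1}=0\}$, which does not depend on $W_{l+1}$. So its divergence involves only derivatives along that subspace. Moving $W_{l+1}$ along it changes no pre-activation on the data, and hence changes neither $\Loss$ nor $\delta_i^{l+1}$. Therefore $\dv\Psi=|\delta_i^{l+1}|^2(N-\rank\Pi_{l+1})$, and
\begin{equation}\label{eq:Sback}
S_\Psi=\lambda|q|^2-\lambda\sigma^2\Big(1-\frac{\rank\Pi_{l+1}}N\Big)|\delta_i^{l+1}|^2,\qquad \partial_\Psi S_\Psi=2\lambda|\delta_i^{l+1}|^2|q|^2 .
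\end{equation}
Lemma \ref{lem:stein} applies with $P=Q^C$.

\subsection{Fields in the first two layers}

Given a test pair $(\xi,\psi)$, define vectors in $\RR^N$ by
\[
\Theta=N^{-1/2}\big(\psi(w_j)\big)_j,\qquad g_i=(\xi\cdot x_i)D_i^1\Theta=N^{-1/2}\big(\psi(w_j)\,\partial_\xi\phi_i(w_j)\big)_j .
\]
Let $\Psi_0=\Theta\xi^\T$ act in layer $1$, and let $\Psi_i=\delta_i^2g_i^\T$ act in layer $2$, for $1\le i\le n$. The vector $g_i$ does not depend on $W_2$, and $z_i^2=W_2h_i^1$. Hence
\[
\dv\Psi_0=N\mu(\partial_\xi\psi),\qquad \dv\Psi_i=\tr(H_i)\langle h_i^1,g_i\rangle .
\]
The imbalances are
\begin{align*}
S_0&=\sum_ie_i\langle p_i^1,g_i\rangle+\lambda\langle\Theta,W_1\xi\rangle-\lambda\sigma^2\mu(\partial_\xi\psi),\\
S_i&=\sum_ke_k\langle\delta_i^2,\delta_k^2\rangle\langle h_k^1,g_i\rangle+\lambda\langle p_i^1,g_i\rangle-\lambda\sigma^2\omega_i\langle h_i^1,g_i\rangle .
\end{align*}
We have $\langle h_k^1,g_i\rangle=\mu(\psi\,\phi_k\,\partial_\xi\phi_i)$ and $\langle\Theta,W_1\xi\rangle=\mu(\psi\;\xi\cdot w)$. Eliminating $\langle p_i^1,g_i\rangle$ gives the exact identity
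\begin{equation}\label{eq:closed}
\frac1{\lambda^2}\sum_{i=1}^ne_iS_i-\frac{S_0}\lambda=\mu\big(\sigma^2\partial_\xi\psi+\psi\,\partial_\xi V_B\big).
\end{equation}

We will need a formula for $\omega_i$. Let $J_l=W_lD_i^{l-1}\cdots W_3D_i^2$ be the Jacobian of $z_i^l$ with respect to $z_i^2$, with $J_2=I$. Let $E_l=\diag\varphi''(\sqrt Nz_i^l)$. The chain rule gives $H_i=\sqrt N\sum_{l=2}^{L-1}J_l^\T\diag(E_lp_i^l)J_l$. Writing $\mathsf d(X)=N^{-1/2}(X_{jj})_j$, we obtain
\begin{equation}\label{eq:omega}
\omega_i=\sum_{l=2}^{L-1}\big\langle E_lp_i^l,\ \mathsf d(J_lJ_l^\T)\big\rangle,\qquad |\mathsf d(X)|\le\frac{\|X\|_F}{\sqrt N}\le\|X\|_2 .
\end{equation}

\begin{lem}\label{lem:moderate}
For a test pair of size $K$, the fields $\Psi_0,\dots,\Psi_n$ satisfy the hypotheses of Lemma \ref{lem:stein} with $P=K^2Q^C$.
\end{lem}

\begin{proof}
Measure vectors in the Euclidean norm and matrices in the spectral norm. Call a function of $W$ \emph{moderate} if, on $\Omega$, it is bounded by $Q^C$ and its derivative in each direction of unit Frobenius norm is bounded by $Q^C\sqrt N$. The property is preserved by sums of at most $Q^C$ terms and by products of at most $C$ factors.

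The quantities $W_l,z_i^l,h_i^l,e_i$ and their derivatives are bounded by $Q^C$. The matrices $D_i^l$ and $E_l$ are moderate, because $|\varphi''|,|\varphi'''|\le\beta$. Hence so are $p_i^l$, $\delta_i^l$, $J_l$ and, by \eqref{eq:omega}, $\omega_i$.

On $\Omega$ we have $\mu(|w|^2)\le d(R+1)^2$ and $\max_j|w_j|\le\sqrt N(R+1)$. The derivative of $\Theta$ has norm at most $\max_j|\nabla\psi(w_j)|$, so $\Theta/K$ is moderate. The same argument for $\partial_\xi\psi$ shows that $\mu(\partial_\xi\psi)/K$ is moderate. Thus every $S_i/K$ is moderate, and $\|\Psi_i\|_F\le KQ^C$, for $0\le i\le n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:typical}}

Choose $\zeta=Q^{-C}$ so small that
\begin{equation}\label{eq:zeta}
\frac\zeta\lambda\le\frac{\sigma^2}4\Big(\frac{\alpha\sigma}2\Big)^{2L},\qquad \Big(\frac{n(2+R^L)}{\lambda^2}+\frac1\lambda\Big)\zeta\le\frac{\sigma^2}{8n}.
\end{equation}
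Then let $\eta=Q^{-C}K^{-2}|\mathcal P|^{-1}$, with a sufficiently large $C$. We discard $t=0$ and the times at which $\Exp\|v_t\|_F^2>\eta^2$ or $Me^{-\lambda t}>\eta$. By Proposition \ref{prop:diss}, these have measure at most $2\bar F\eta^{-2}+\lambda^{-1}\log(M/\eta)$. We choose the constant in $T$ so that $T$ exceeds this number. In particular $N\ge\eta^{-2}$.

Fix a remaining time. By \eqref{eq:gauss}, \eqref{eq:coupling} and Markov's inequality, with probability at least $1-\epsilon/2$ the weights admit a decomposition
\begin{equation}\label{eq:bulk}
W_l=\bar W_l+\Delta_l,\qquad \|\bar W_l\|_2\le4\sigma,\qquad \|\Delta_l\|_F\le R-4 .
\end{equation}
This gives (i). We have introduced at most $nL+(n+1)|\mathcal P|$ vector fields. By Lemmas \ref{lem:stein} and \ref{lem:moderate}, after removing a further event of probability at most $\epsilon/2$, all of them satisfy $|S_\Psi|\le\zeta$. The rest of the argument is deterministic.

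Statement (iv) follows from \eqref{eq:closed} and \eqref{eq:zeta}, since $|e_i|\le2+R^L$.

For (ii), equation \eqref{eq:Sback} and $N\ge2n$ give $|p_i^l|^2\ge|q|^2\ge\frac{\sigma^2}2|\delta_i^{l+1}|^2-\zeta/\lambda$. Starting from $\delta_i^L=1$ and using \eqref{eq:zeta}, downward induction on $l$ yields
\begin{equation}\label{eq:back}
|\delta_i^l|\ge\alpha|p_i^l|\ge\frac{\alpha\sigma}2|\delta_i^{l+1}|,\qquad 2\le l\le L-1 .
\end{equation}

For (iii), note that $J_lJ_l^\T$ is a product of diagonal contractions and $2(l-2)$ weight matrices. Replace the weight matrices by their barred versions from \eqref{eq:bulk}, one at a time. Each replacement changes the product by at most $R^{2L}$ in Frobenius norm. Since $N\ge\eta^{-2}$, we get
\[
\frac{\|J_lJ_l^\T\|_F}{\sqrt N}\le(4\sigma)^{2(l-2)}+\frac{2LR^{2L}}{\sqrt N}\le2(4\sigma)^{2(l-2)} .
\]
By \eqref{eq:back}, $|p_i^l|\le\alpha^{-1}(2/(\alpha\sigma))^{l-2}|\delta_i^2|$. Inserting both bounds into \eqref{eq:omega} gives
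\[
|\omega_i|\le\frac{2\beta}\alpha\sum_{l=2}^{L-1}\Big(\frac{32\sigma}\alpha\Big)^{l-2}|\delta_i^2|\le C_1|\delta_i^2| .
\]
By \eqref{eq:B} and $\sigma\le1$, this implies (iii). \qed

\section{Global convergence}
\label{sec:proof-main}

We prove Theorem \ref{thm:main}. In each case we choose a deterministic family $\mathcal P$ and work on the event of Proposition \ref{prop:typical}. By (ii),
\begin{equation}\label{eq:err}
|e_i|\le\lambda\,(2/(\alpha\sigma))^{L-2}\,|c_i| ,
\end{equation}
so it remains to bound $|c_i|$.

\subsection{Non-parallel inputs}

Let $\xi_k$ and $a_k=(a_{ki})_i$ be as in (A). By (i) and (iii), $\|B\|_2\le\Lambda$ for a deterministic $\Lambda\le Q^C$. We will choose $\mathcal P$ so that (iv) implies
\begin{equation}\label{eq:stable}
a_k^\T Ba_k<3\qquad\text{for all }k .
\end{equation}

Let $\varrho=2\sqrt dR$. Let $\chi_0:\RR^d\to[0,1]$ be smooth, equal to $1$ for $|w|\le\varrho$ and to $0$ for $|w|\ge2\varrho$, with first and second derivatives bounded by $C$. Since $\mu(|w|^2)\le dR^2$, we have $\mu(\chi_0)\ge3/4$.

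Fix $k$ and write $\xi=\xi_k$. Let $\mathcal B_k$ be the set of symmetric matrices $B'$ with $\|B'\|_2\le\Lambda$ and $a_k^\T B'a_k\ge3$. Take $B'\in\mathcal B_k$ and write $V=V_{B'}$. For $s\ge0$ and $|w|\le2\varrho$ we have $|\phi_i(w+s\xi)-sa_{ki}|\le2\varrho+\beta$, and therefore
\[
V(w+s\xi)-V(w)\ge\tfrac32s^2-\tfrac12s^2-Q^C(1+s).
\]
Fix $s_0\le Q^C$ at which the right side is at least $2$, and define
\[
\psi(w)=\frac1{\sigma^2}\int_0^{s_0}\chi_0(w-s\xi)\,e^{(V(w-s\xi)-V(w))/\sigma^2}\,ds .
\]
By the fundamental theorem of calculus,
\begin{align*}
\sigma^2\partial_\xi\psi+\psi\,\partial_\xi V&=\sigma^2e^{-V/\sigma^2}\partial_\xi\big(e^{V/\sigma^2}\psi\big)\\
&=\chi_0(w)-\chi_0(w-s_0\xi)\,e^{(V(w-s_0\xi)-V(w))/\sigma^2}\ \ge\ \chi_0(w)-e^{-2}.
\end{align*}
The $\mu$-average of the left side thus exceeds $1/2$.

The function $\psi$ is supported in the ball of radius $2\varrho+s_0$. On this ball, $V$ and its first two derivatives are bounded by $Q^C$. So $(\xi,\psi)$ is a test pair of size $K=\exp(Q^C)$, uniformly in $B'$. On the same ball $|\partial_\xi V_B-\partial_\xi V_{B'}|\le Q^C\|B-B'\|_2$. Hence there is $\nu=\exp(-Q^C)$ such that $\|B-B'\|_2\le\nu$ implies
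\[
\mu\big(\sigma^2\partial_\xi\psi+\psi\,\partial_\xi V_B\big)>1/4 .
\]

For each $k$, choose a $\nu$-net of $\mathcal B_k$ consisting of at most $(3\Lambda/\nu)^{n^2}$ of its elements. Let $\mathcal P$ consist of the corresponding test pairs, together with the zero pair. Then $K|\mathcal P|\le\exp(Q^C)$, which gives the stated $T$. If $B$ belonged to some $\mathcal B_k$, the last display would contradict (iv). This proves \eqref{eq:stable}.

Put $\bar c=(\sum_i|c_i|^2)^{1/2}$. Using the definition of $\kappa$, then \eqref{eq:stable}, (iii) and $|a_{ki}|\le1$, we find
\[
\kappa^2\bar c^{\,2}\le\sum_k\Big|\sum_ia_{ki}c_i\Big|^2=\sum_k\Big(a_k^\T Ba_k+\sum_ib_ia_{ki}^2\Big)\le3n+C_1n^{3/2}\bar c .
\]
Hence $\bar c\le(2+C_1)n^{3/2}/\kappa^2$. Together with \eqref{eq:err}, this proves part (1).

\subsection{Linearly independent inputs}

Now let $\xi_1,\dots,\xi_n$ be the dual basis in the span of the inputs, so that $\xi_i\cdot x_k=\mathbf 1_{i=k}$ and $|\xi_i|\le1/\kappa$. Abbreviate $\varphi_i'=\varphi'(w\cdot x_i)$ and $\varphi_i''=\varphi''(w\cdot x_i)$. Let $\mathcal P$ consist of the $n^2$ pairs $(\xi_i,\psi_{ik})$ with $\psi_{ik}=\phi_k/\varphi_i'$. They have size $K\le C$, so $T\le Q^C$. A direct computation gives
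\[
\sigma^2\partial_{\xi_i}\psi_{ik}+\psi_{ik}\,\partial_{\xi_i}V_B=\sigma^2\mathbf 1_{i=k}+\phi_k(B\phi)_i-\phi_kZ_i,\qquad Z_i=\frac{\sigma^2\varphi_i''}{(\varphi_i')^2}+\frac{\xi_i\cdot w}{\varphi_i'} .
\]
Since $\mu((\xi_i\cdot w)^2)=|W_1\xi_i|^2\le R^2/\kappa^2$, we have $\mu(|Z|^2)^{1/2}\le\bar z:=C\sqrt nR/\kappa$.

Let $\theta$ be a unit eigenvector for the largest eigenvalue $\Lambda_+$ of $B$, and let $\bar y=\mu((\theta\cdot\phi)^2)^{1/2}$. We combine the inequalities (iv) with the coefficients $\theta_i\theta_k$, whose absolute values sum to at most $n$. By Cauchy--Schwarz,
\[
\tfrac78\sigma^2+\Lambda_+\bar y^2\le\bar y\bar z .
\]
This forces $\Lambda_+\le\bar z^2/\sigma^2$. By (iii), $|c_i|^2-C_1|c_i|\le B_{ii}\le\Lambda_+$, and so $|c_i|\le C_1+\bar z/\sigma$. Finally, $R\le C\sqrt nM^L/\sqrt{\lambda\epsilon}$. Together with \eqref{eq:err}, this proves part (2). \qed

\section{Obstructions to training}
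\label{sec:proof-stall}

\begin{proof}[Proof of Proposition \ref{prop:stall}]
Here constants may depend on $M$ and on the data. Let $X(t)=\|W(t)-A\|_F$, and consider times before $X$ reaches $1$. By Haar invariance, both $\Exp|z_i^2(0)|^2$ and $\Exp|A_{L-1}^\T A_L^\T|^2$ are at most $M^4r_N/N$. Hence
\[
\eta_N=\max_i|z_i^2(0)|+|A_{L-1}^\T A_L^\T|
\]
tends to zero in probability. For $l\ge2$ we have $|z_i^l|\le C(\eta_N+X)$. The same bound then holds for $|f(x_i)|$, and for the gradients in the layers $l\ge3$.

The gradients in the layers $l\le L-2$ are at most $C\max_i|p_i^{L-2}|$, and
\[
|p_i^{L-2}|=|W_{L-1}^\T D_i^{L-1}W_L^\T|\le C(\eta_N+X)+C\big|(D_i^{L-1}-\varphi'(0)I)A_L^\T\big| .
\]
Fix $K\ge1$ and split the entries of $A_L$ at absolute value $K/\sqrt N$. The small entries contribute at most $\beta K|z_i^{L-1}|$ to the last norm. The vector $A_L$ is rotation invariant with norm at most $M$, so the entries of $\sqrt NA_L$ are sub-Gaussian. Its large entries therefore have total norm at most $e^{-cK^2}$, except with probability $Ce^{-cK^2}$.

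As $L\ge4$, every layer is covered, and $\dot X\le CK(\eta_N+X)+Ce^{-cK^2}$. Gr\"onwall's inequality gives $X(t)\le e^{CKT}(\eta_N+e^{-cK^2})$ for $t\le T$. Letting $N\to\infty$ and then $K\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
Write $W(t)=m_t+G(t)+\Delta(t)$, where $G(t)$ is the stationary Ornstein--Uhlenbeck process started at $G$ and driven by the noise in \eqref{eq:sde}. Then $\dot\Delta=-\nabla\Loss-\lambda\Delta$ and $\Delta(0)=0$.

The process $e^{\lambda t}G_l(t)$ is a martingale. At time $t_1=\lambda^{-1}\log\frac43$ it has the law of $\frac43G_l$. We apply Doob's inequality to exponentials of its spectral norm, and use Gaussian concentration with \eqref{eq:gauss}. This gives $\Prob[\sup_{t\le t_1}\|G_l(t)\|_2>4\sigma]\le e^{-N/2}$. By stationarity and a union bound, $\|G_l(t)\|_2\le4\sigma$ for all $l$ and all $t\le T$, with the stated probability.

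On this event, as long as $\max_l\|\Delta_l\|_F\le\sigma$, we have $\|W_l\|_2\le6\sigma\le1$ and $|e_i|<3$. Then
\[
\|\nabla_{W_l}\Loss\|_F<3n(6\sigma)^{L-1}\le\lambda\sigma .
\]
So no $\|\Delta_l\|_F$ reaches $\sigma$ before time $T$, and $|f(x_i)|\le\prod_l\|W_l\|_2\le(6\sigma)^L$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BCESZ} K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.

\bibitem{CVB} Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.

\bibitem{CYZG} Z. Chen, G. Yang, Q. Zhao and Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. \emph{ICML}, 2025.

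\bibitem{Chizat22} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{CCFF} L. Chizat, M. Colombo, X. Fern\'andez-Real and A. Figalli. Infinite-width limit of deep linear neural networks. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{FLYZ} C. Fang, J. D. Lee, P. Yang and T. Zhang. Modeling from features: a mean-field framework for over-parameterized deep neural networks. \emph{COLT}, 2021.

\bibitem{GFMA} B. Georgiev, L. Franken, M. Mukherjee and G. Arvanitidis. On the impact of stable ranks in deep nets. arXiv:2110.02333, 2021.

\bibitem{Goujon} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

\bibitem{HJTW} D. Hsu, Z. Ji, M. Telgarsky and L. Wang. Generalization bounds via distillation. \emph{ICLR}, 2021.

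\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{LBP} C. Lauditi, B. Bordelon and C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. \emph{ICML}, 2025.

\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.

\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.

\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem{NP} P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. \emph{Math. Stat. Learn.} 6, 2023.

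\bibitem{NM} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.

\bibitem{NWS} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.

\bibitem{SNR} I. Seroussi, G. Naveh and Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. \emph{Nature Communications} 14, 2023.

\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{YH} G. Yang and E. J. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.

\end{thebibliography}

\end{document}
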